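\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\eu}{\mathrm{e}}
\newcommand*{\E}{\mathcal{E}}
\newcommand*{\PoA}{\mathrm{PoA}}
\newcommand*{\rno}{\mathrm{no}}
\newcommand*{\rbuy}{\mathrm{buy}}
\newcommand*{\rsell}{\mathrm{sell}}
\newcommand*{\rsep}{\mathrm{sep}}
\newcommand*{\rfull}{\mathrm{full}}

\begin{document}

\title{The Price of Anarchy in Combinatorial Markets\\ with Side Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the prices in a combinatorial market are not fully personalized, a coalition may be unable to divide its surplus, and an inefficient outcome can be stable. Grosz \& Vanoli~\cite{GV} added side payments to such markets and showed that stability forces efficiency in 17 of the resulting 25 settings. We ask how much can be lost in the other eight, and whose side payments limit the loss. Valuations are monotone, and the welfare we compare includes the sellers' value for unsold goods.

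With at most $\kappa$ copies of each item, the price of anarchy of stable outcomes is exactly $\kappa$ in the six of these settings where sellers cannot pay each other. In the other two it is at most $2-1/\kappa$, which is exact for linear prices. For subadditive buyers it is at most $6$ in every setting. For XOS buyers and linear prices, the two sides exchange roles: the worst case over all $\kappa$ is exactly $\eu/(\eu-1)$ with buyers' side payments and exactly $2$ with sellers' side payments.

Stable outcomes need not exist. We show that the factors $\kappa$ (without side payments) and $2-1/\kappa$ (with sellers' side payments) can nevertheless always be achieved by individually rational, budget-balanced outcomes with linear prices, and that they are optimal for this problem as well.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Exchanges for electricity or fishing rights accept bids on bundles, but commonly settle them at one price per item~\cite{BFG,MMP}. This rule ties together the payments of different agents. A price that covers the cost of one seller must also be paid to the cheaper sellers of the same item, and a price that one buyer can afford may drive out another. As a result, a trade with a large surplus may have no price at which all participants agree to it.

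Bikhchandani \& Ostroy~\cite{BO} organize pricing rules into four orders, ranging from linear item prices to a separate price for every buyer, seller, and bundle. Bichler \& Waldherr~\cite{BW} add a fifth. Grosz \& Vanoli~\cite{GV} combine these five orders with five rules on side payments: none, among buyers, among sellers, within both sides, or among all agents. They study the outcomes that no coalition can improve upon while obeying the same rules. In 17 of the 25 settings, the stable payoff vectors form the core with transferable utility, and so they maximize welfare~\cite[Theorem~1.3]{GV}. For the remaining eight settings, their examples show that stable outcomes can be inefficient and that side payments on either side can change the stable level of welfare. They do not bound the loss.

The closest work on the cost of linear prices is by Bichler, Fux \& Goeree~\cite{BFG}. Using a formal model and numerical experiments, they find that a single price vector for both sides of an exchange can cause substantial losses, particularly in small markets. Milgrom \& Watt~\cite{MW} bound the welfare loss in non-convex markets when buyers pay a markup over the sellers' prices. In both papers the outcome is chosen by a market operator. Welfare guarantees for truthful mechanisms in two-sided combinatorial markets appear in~\cite{BD,CGKLRT}, where the obstacle is private information.

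The inefficiency of coalitionally stable outcomes is known as the strong price of anarchy~\cite{AFM}. It has been studied for cost sharing~\cite{CE,EFM} and through coalitional smoothness~\cite{BSTV}. The usual argument fixes a joint deviation and removes objecting agents one at a time. In a market, the deviation includes a price vector, which must be adapted to the current payoffs of all agents on both sides. We are not aware of earlier worst-case welfare guarantees for stable outcomes in any of the eight settings.

\subsubsection*{Our Contributions.}
We bound the loss in all eight settings and, for arbitrary valuations, determine it exactly in seven. Valuations are always normalized and monotone, and nothing further is ever assumed about the sellers.

Let $V(x)$ be the buyers' total value and $K(x)$ the sellers' total cost in a trade $x$, so that its social welfare is $V(x)-K(x)$. No positive fraction of the maximum social welfare can be guaranteed in any of the eight settings, even with two copies of a single item (Examples~\ref{ex:kappa} and~\ref{ex:monopoly}). We therefore call an assignment \emph{$\alpha$-efficient} if its social welfare is at least
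\[
  V(x)/\alpha-K(x)\qquad\text{for every trade }x.
\]
Such an assignment attains a $1/\alpha$ fraction of the maximum \emph{gross welfare}, which includes the sellers' value for the goods they keep and is the objective used in~\cite{BD,CGKLRT}. We write $\PoA_h^r(\kappa)$ for the worst ratio of the maximum gross welfare to that of a stable assignment, in the $h^{\mathrm{th}}$-order setting with side-payment restriction $r$ and at most $\kappa$ copies of each item. Our upper bounds establish $\alpha$-efficiency, and our lower bounds on the price of anarchy concern gross welfare, so they apply to both measures.

\begin{theorem}\label{thm:general}
  Let $\kappa\geq2$.
  \begin{enumerate}[label=(\alph*)]
    \item $\PoA_h^r(\kappa)=\kappa$ for $h\in\{1,2,3\}$ and $r\in\{\rno,\rbuy\}$.
    \item $\PoA_1^{\rsell}(\kappa)=2-1/\kappa$, and $3/2\leq\PoA_2^{\rsell}(\kappa)\leq2-1/\kappa$.
  \end{enumerate}
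\end{theorem}

The upper bounds do not depend on the number of agents, the number of items, or the size of the bundles. In the worst case, bundle prices, buyer-specific prices, and buyers' side payments do not improve on plain linear prices, even in combination. Sellers' side payments alone bring the factor below two.

Our second result shows that a large loss requires three things at once: complementarities on the buyers' side, rival sellers of the same item, and a lack of inexpensive spare supply.

\begin{theorem}\label{thm:constant}
  In each of the 25 settings, every stable assignment has the following properties.
  \begin{enumerate}[label=(\alph*)]
    \item It is $6$-efficient if the buyers are subadditive, and $4$-efficient if they are XOS.
    \item It is $(2-1/\kappa)$-efficient if there are at most $\kappa$ copies of each item and no item is owned by two sellers.
    \item Let $\varepsilon>0$, and let the bundles $\bm s_i$ of the buyers and $\bm z_j\leq\bm\Omega_j$ of the sellers satisfy $\sum_j\bm z_j\geq(1+\varepsilon)\sum_i\bm s_i$, where $\bm\Omega_j$ is the endowment of $j$. Then its social welfare is at least
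      \[
        \frac{1}{1+2/\varepsilon}\sum_i v_i(\bm s_i)-\sum_j v_j(\bm z_j).
      \]
  \end{enumerate}
\end{theorem}

With linear prices and no side payments, part (b) is tight, and the factor $1+2/\varepsilon$ in part (c) cannot be replaced by anything below $1/\varepsilon$. Part (a) can be sharpened when the buyers can pay each other or face personalized prices.

\begin{theorem}\label{thm:xos}
  Let $r=\rbuy$ and $h\in\{1,2,3\}$, or let $r=\rno$ and $h=3$.
  \begin{enumerate}[label=(\alph*)]
    \item For XOS buyers, every stable assignment is $\eu/(\eu-1)$-efficient. No smaller constant bounds the price of anarchy for all $\kappa$, even with a single additive buyer.
    \item For subadditive buyers, every stable assignment is $4$-efficient. No constant below $2$ bounds the price of anarchy for all $\kappa$.
  \end{enumerate}
\end{theorem}

The lower bound $2-1/\kappa$ in Theorem~\ref{thm:general} uses only unit-demand buyers. Hence, under linear prices and for $\kappa\geq3$, the side whose payments give the better guarantee depends on the valuations. It is the sellers' side in general, and the buyers' side when the buyers are XOS.

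These theorems say nothing about a market without stable assignments, and such markets exist~\cite[Example~C.12]{GV}. Our proofs are constructive, however, and also give an unconditional guarantee for linear pricing.

\begin{theorem}\label{thm:pricing}
  Let $x$ be a trade in an economy with $n$ agents and at most $\kappa$ copies of each item. By solving at most $n$ systems of linear inequalities, one can construct an individually rational, budget-balanced assignment with linear prices and social welfare at least
  \begin{enumerate}[label=(\alph*)]
    \item $V(x)-\kappa K(x)$, without side payments;
    \item $V(x)-(2-1/\kappa)K(x)$, with sellers' side payments;
    \item $V(x)/2-4K(x)$, without side payments, if the buyers are subadditive.
  \end{enumerate}
  In particular, such assignments can be chosen $\kappa$-, $(2-1/\kappa)$-, and $8$-efficient, respectively. The factors in (a) and (b) are optimal.
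\end{theorem}

The main tool is an elimination lemma (Lemma~\ref{lem:elim}). If a trade cannot be priced, linear programming duality provides weights on the agents that certify this. We accumulate these weights, and remove an agent only when its weight reaches a limit. The buyers' limit ensures that some buyer remains. The sellers' limit ensures that the remaining buyers can still be supplied. For the constant bounds we also use quantities in place of personalized prices: a buyer can contribute more to the sellers' costs by purchasing copies that it does not need.

\section{Preliminaries}\label{sec:prelims}

We use the model of~\cite{GV}. An economy $\E$ has a finite set $N=I\cup J$ of buyers and sellers and a finite set $A$ of items. A bundle $\bm\omega$ is a vector of non-negative integers $\omega^a$, $a\in A$. Seller $j$ owns $\bm\Omega_j$, and $\bm\Omega=\sum_j\bm\Omega_j$. There are \emph{at most $\kappa$ copies of each item} if $\Omega^a\leq\kappa$ for all $a$, where $\kappa$ is a positive integer. Buyer $i$ has value $v_i(\bm\omega)$ for receiving $\bm\omega\leq\bm\Omega$, and seller $j$ has cost $v_j(\bm\omega)$ for giving up $\bm\omega\leq\bm\Omega_j$. All these functions are monotone and vanish at $\bm0$. For a vector $\bm y$ indexed by agents, we write $y(S)=\sum_{k\in S}y_k$.

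A buyer is \emph{subadditive} if $v_i(\bm\omega+\bm\omega')\leq v_i(\bm\omega)+v_i(\bm\omega')$ whenever $\bm\omega+\bm\omega'\leq\bm\Omega$. A buyer is \emph{XOS} if every $\bm s\leq\bm\Omega$ has a \emph{supporting vector} $\bm w\in\R^A_{\geq0}$, meaning that
\[
  \bm w\cdot\bm s=v_i(\bm s)\qquad\text{and}\qquad\bm w\cdot\bm\omega\leq v_i(\bm\omega)\quad\text{for all }\bm\omega\leq\bm s.
\]
This agrees with the usual definition, in which copies are distinct objects, because an additive clause can be averaged over the identical copies in $\bm s$. Additive, unit-demand, and submodular valuations are XOS, and XOS valuations are subadditive~\cite{LLN}.

\subsection{Market Settings and Side Payments}

Buyer $i$ requests a bundle $\bm s_{ij}$ from each seller $j$, and seller $j$ offers a bundle $\bm z_{ij}$ to each buyer $i$. The cumulative bundles are $\bm s_i=\sum_j\bm s_{ij}$ and $\bm z_j=\sum_i\bm z_{ij}\leq\bm\Omega_j$. Prices are non-negative, and the empty bundle is free. In the first four orders, buyer $i$ pays $p_i=\sum_jp_{ij}(\bm s_{ij})$ and seller $j$ receives $p_j=\sum_ip_{ij}(\bm z_{ij})$. In the fifth, each agent has its own price for its cumulative bundle, subject to $\sum_ip_i=\sum_jp_j$. The orders impose the following conditions.

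\begin{center}\small
  \begin{tabular}{c|l|l}
    Order & Requests and offers & Price of $\bm\omega$\\ \hline
    1 & $\sum_i\bm s_i=\sum_j\bm z_j$ & $\bm p\cdot\bm\omega$\\
    2 & the non-empty $\bm s_{ij}$ and $\bm z_{ij}$ form the same multiset & $p(\bm\omega)$\\
    3 & as in order 2, separately for each buyer $i$ & $p_i(\bm\omega)$\\
    4 & $\bm s_{ij}=\bm z_{ij}$ for all $i,j$ & $p_{ij}(\bm\omega)$\\
    5 & $\sum_i\bm s_i=\sum_j\bm z_j$ & $p_k(\bm\omega)$ for $k\in N$
  \end{tabular}
\end{center}

The restriction $r\in\{\rno,\rbuy,\rsell,\rsep,\rfull\}$ allows, respectively, no side payments, payments within $I$, within $J$, within both $I$ and $J$, or within $N$. An \emph{assignment} in the market $\E_h^r$ consists of requests, offers, prices, and side payments that obey $h$ and $r$. If $q_k$ is the net side payment made by agent $k$, the payoffs are $\pi_i=v_i(\bm s_i)-p_i-q_i$ and $\pi_j=p_j-v_j(\bm z_j)-q_j$. The assignment is \emph{feasible}, or individually rational, if $\bm\pi\geq\bm0$.

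A \emph{trade} $x$ is a family of cumulative bundles with $\bm z_j\leq\bm\Omega_j$ and $\sum_i\bm s_i=\sum_j\bm z_j$. Its value is $V(x)=\sum_iv_i(\bm s_i)$ and its cost is $K(x)=\sum_jv_j(\bm z_j)$.

\begin{remark}\label{rem:routing}
  Matching the sold copies of each item to the purchased copies gives a \emph{direct routing} $\bm s_{ij}=\bm z_{ij}$ of any trade (see also~\cite{BO}). A directly routed trade with linear prices is admissible in every order. With a separate linear price vector for each buyer, it is admissible for $h\geq3$.
\end{remark}

\subsection{Stability and Efficiency}

\begin{definition}[Stable assignment]
  A non-empty coalition $C\subseteq N$ \emph{blocks} $\bm\pi$ in $\E_h^r$ if the economy restricted to $C$ has an assignment, under the same $h$ and $r$, that gives each $k\in C$ more than $\pi_k$. An assignment is \emph{stable} if no coalition blocks its payoff vector.
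\end{definition}

This is NTU-stability in the terminology of~\cite{GV}. Their $\mathcal T$-cores for the five side-payment partitions are NTU-cores of suitable settings~\cite[Theorem~1.2]{GV}, so our results cover these as well. Singleton coalitions show that stable assignments are feasible.

Payments cancel, so an assignment with trade $x$ has \emph{social welfare} $\pi(N)=V(x)-K(x)$. Its \emph{gross welfare} is $\pi(N)+W_0$, where $W_0=\sum_jv_j(\bm\Omega_j)$. The \emph{price of anarchy} $\PoA_h^r(\kappa)$ is the supremum of
\[
  \frac{\max_x\bigl(V(x)-K(x)\bigr)+W_0}{\pi(N)+W_0}
\]
over all economies with at most $\kappa$ copies of each item and all stable assignments in $\E_h^r$, with $0/0=1$. For $\alpha\geq1$, this ratio is at most $\alpha$ for every $\alpha$-efficient assignment. Indeed, $W_0\geq K(x)$ gives
\[
  \pi(N)+W_0\ \geq\ \frac{V(x)}{\alpha}+W_0-K(x)\ \geq\ \frac{V(x)-K(x)+W_0}{\alpha}.
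\]

\section{Pricing a Part of a Trade}\label{sec:pricing}

In this section, we show that if the buyers in a trade can pay sufficiently more than the sellers require, then some part of the trade can be priced linearly. Valuations play no role here. An \emph{instance} consists of requests $\bm s_i$ and offers $\bm z_j$ with
\[
  \bm D:=\sum_{i\in I}\bm s_i\ \leq\ \bm Z:=\sum_{j\in J}\bm z_j,
\]
together with budgets $\bm b\in\R^I$ and revenue targets $\bm c\in\R^J_{\geq0}$.

\begin{definition}[Priced subtrade]
  A \emph{priced subtrade} of an instance consists of sets $\emptyset\neq B\subseteq I$ and $Y\subseteq J$, prices $\bm p\in\R^A_{\geq0}$, and bundles with $\sum_{i\in B}\tilde{\bm s}_i=\sum_{j\in Y}\tilde{\bm z}_j$, such that
  \begin{itemize}
    \item for $i\in B$, the bundle $\tilde{\bm s}_i\geq\bm s_i$ has the same support as $\bm s_i$, and $\bm p\cdot\tilde{\bm s}_i<b_i$;
    \item for $j\in Y$, we have $\tilde{\bm z}_j\leq\bm z_j$ and $\bm p\cdot\tilde{\bm z}_j>c_j$.
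  \end{itemize}
\end{definition}

\subsection{An Elimination Lemma}

We will build each price as a sum of \emph{levies}. A levy $\ell$ has a \emph{sponsor} $i(\ell)\in I$ and is available only while its sponsor takes part. One unit of the levy is charged to buyer $i$ at rate $F_{i\ell}$ and credited to seller $j$ at rate $G_{j\ell}$.

The following lemma selects the participants and the levies together. It combines the removal of agents who cannot pay, familiar from cost sharing~\cite{MS}, with the primal-dual idea of raising weights until a limit is reached~\cite{BE}. We use Motzkin's transposition theorem~\cite{Sch} in this form: the system $M\bm y<\bm d$, $\bm y\geq\bm0$, with every row of $M\bm y<\bm d$ strict, has no solution if and only if some $\bm u\geq\bm0$, $\bm u\neq\bm0$, satisfies $\bm u^{\top}M\geq\bm0$ and $\bm u\cdot\bm d\leq0$.

\begin{lemma}\label{lem:elim}
  Let $L$ be a finite set of levies, $F\in\R_{\geq0}^{I\times L}$, and $G\in\R_{\geq0}^{J\times L}$. Let $\bm b\in\R^I$, $\bm c\in\R^J_{\geq0}$, and $\alpha>0$ satisfy $b(I)>\alpha\,c(J)$. Then there are $\bm\lambda\in[0,1]^I$, $\bm\mu\in[0,\alpha]^J$, and $\bm y\in\R^L_{\geq0}$ such that, with
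  \[
    B=\{i:\lambda_i<1\},\qquad Y=\{j:\mu_j<\alpha\},\qquad L_B=\{\ell:i(\ell)\in B\},
  \]
  the set $B$ is non-empty and
  \begin{enumerate}[label=(\roman*)]
    \item $\bm\lambda\cdot\bm b\leq\bm\mu\cdot\bm c$;
    \item $\sum_{j\in J}\mu_jG_{j\ell}\leq\sum_{i\in I}\lambda_iF_{i\ell}$ for every $\ell\in L_B$;
    \item $\bm y$ vanishes outside $L_B$, $(F\bm y)_i<b_i$ for $i\in B$, and $(G\bm y)_j>c_j$ for $j\in Y$.
  \end{enumerate}
  They can be found by solving at most $|I|+|J|$ systems of linear inequalities, obtaining each time a solution or a certificate that there is none.
\end{lemma}

\begin{proof}
  We start with $\bm\lambda=\bm0$ and $\bm\mu=\bm0$, and maintain (i) and (ii). Condition (i) implies $B\neq\emptyset$, since otherwise $b(I)\leq\bm\mu\cdot\bm c\leq\alpha\,c(J)$.

  If (iii) has a solution for the current sets $B$ and $Y$, we stop. Otherwise, Motzkin's theorem gives a non-zero pair $(\bm\lambda',\bm\mu')\geq\bm0$, supported on $B\cup Y$, with
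  \[
    \bm\lambda'\cdot\bm b\leq\bm\mu'\cdot\bm c\qquad\text{and}\qquad\sum_j\mu'_jG_{j\ell}\leq\sum_i\lambda'_iF_{i\ell}\quad\text{for all }\ell\in L_B.
  \]
  Add to $(\bm\lambda,\bm\mu)$ the largest multiple of this pair that keeps it in $[0,1]^I\times[0,\alpha]^J$. This preserves (i). It also preserves (ii), because $L_B$ can only shrink. At least one agent reaches its limit and leaves $B\cup Y$. Since $B$ stays non-empty, there are fewer than $|I|+|J|$ such steps.
\end{proof}

Since $\lambda_i=1$ outside $B$, condition (i) bounds the total budget of the removed buyers:
\begin{equation}\label{eq:lost}
  b(I\setminus B)\ \leq\ \bm\mu\cdot\bm c-\sum_{i\in B}\lambda_ib_i.
\end{equation}
Condition (ii) will show that the remaining buyers do not depend on the removed sellers.

\subsection{Exact Supply}

If supply equals demand, a buyer may need every one of its suppliers. We therefore let each buyer sponsor a levy for each seller and item that it relies on.

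\begin{lemma}\label{lem:kappa}
  Suppose that $\bm D=\bm Z$, that $Z^a\leq\kappa$ for all $a$, and that $b(I)>\kappa\,c(J)$. Then there is a priced subtrade with $b(B)-c(Y)\geq b(I)-\kappa\,c(J)$.
\end{lemma}

\begin{proof}
  Fix a direct routing $(\bm z_{ij})$. For each triple $\ell=(i,j,a)$ with $z_{ij}^a\geq1$, introduce a levy with sponsor $i$. Set $F_{i'\ell}=s_{i'}^a$ for all $i'\in I$, $G_{j\ell}=1$, and $G_{j'\ell}=0$ for $j'\neq j$. Apply Lemma~\ref{lem:elim} with $\alpha=\kappa$.

  Let $(i,j,a)\in L_B$. At most $\kappa$ copies of $a$ are requested, and at least one of them by $i$. Hence (ii) gives
  \begin{equation}\label{eq:mu}
    \mu_j\ \leq\ \sum_{i'\in I}\lambda_{i'}s_{i'}^a\ \leq\ \kappa-1+\lambda_i\ <\ \kappa .
  \end{equation}
  So every supplier of a buyer in $B$ belongs to $Y$, and the bundles $\tilde{\bm s}_i=\bm s_i$ for $i\in B$ and $\tilde{\bm z}_j=\sum_{i\in B}\bm z_{ij}$ for $j\in Y$ have equal sums. Let $p^a$ be the sum of $y_\ell$ over all levies on item $a$. A buyer $i\in B$ pays $\bm p\cdot\bm s_i=(F\bm y)_i<b_i$. A seller $j\in Y$ receives
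  \[
    \sum_{i\in B}\sum_{a\in A}p^az_{ij}^a\ \geq\sum_{i,a\,:\,(i,j,a)\in L_B}y_{(i,j,a)}\ =\ (G\bm y)_j\ >\ c_j .
  \]
  Thus we have a priced subtrade.

  For the last claim, let $\nu_j=\max\{0,\mu_j-\kappa+1\}$. By \eqref{eq:mu}, $\nu_j\leq\lambda_i$ whenever $(i,j,a)\in L_B$. Since each sponsor is charged at rate at least one,
  \[
    \sum_{i\in B}\lambda_ib_i\ \geq\ \sum_{\ell\in L_B}\lambda_{i(\ell)}y_\ell\ \geq\ \sum_{j\in Y}\nu_j(G\bm y)_j\ \geq\ \sum_{j\in Y}\nu_jc_j .
  \]
  Now \eqref{eq:lost} yields $b(I\setminus B)\leq\kappa\,c(J\setminus Y)+(\kappa-1)\,c(Y)=\kappa\,c(J)-c(Y)$.
\end{proof}

\subsection{Spare Supply and Large Sellers}

In the previous construction, a seller's revenue falls whenever one of its buyers leaves. We now let the remaining buyers purchase all remaining copies of the items they request. For an item $a$ with $D^a>0$, define
\[
  \sigma^a=\min\{s_i^a:s_i^a>0\},\qquad
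  \delta^a=\min\Bigl\{\sum_{j\in X}z_j^a\ :\ X\subseteq J,\ \sum_{j\notin X}z_j^a<D^a\Bigr\}.
\]
So $\delta^a$ is the least number of copies held by a group of sellers whose departure causes a shortage. We always have $\delta^a\geq Z^a-D^a+1$, and $\delta^a=Z^a$ if a single seller offers all copies of $a$.

\begin{lemma}\label{lem:spare}
  Let $\alpha\geq1$ satisfy $\alpha\,\delta^a\geq Z^a+D^a-\sigma^a$ for every item with $D^a>0$. If $b(I)>\alpha\,c(J)$, then there is a priced subtrade with $b(B)\geq b(I)-\alpha\,c(J)$. If there is only one seller, it also satisfies $b(B)-c(Y)\geq b(I)-\alpha\,c(J)$.
\end{lemma}

\begin{proof}
  For each pair $\ell=(i,a)$ with $s_i^a\geq1$, introduce a levy with sponsor $i$ and
  \[
    F_{i\ell}=s_i^a+Z^a-\sigma^a,\qquad F_{i'\ell}=s_{i'}^a\quad(i'\neq i),\qquad G_{j\ell}=z_j^a\quad(j\in J).
  \]
  The sponsor's additional charge will pay for extra copies. Apply Lemma~\ref{lem:elim}. Let $B_a=\{i\in B:s_i^a\geq1\}$, let $A'=\{a:B_a\neq\emptyset\}$, and set $p^a=\sum_{i\in B_a}y_{(i,a)}$.

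  \emph{Supply.} Let $a\in A'$ and $i\in B_a$. We have $\sum_{i'}\lambda_{i'}s_{i'}^a\leq D^a-(1-\lambda_i)\sigma^a$, so (ii) gives
  \begin{equation}\label{eq:supply}
    \sum_{j\in J}\mu_jz_j^a\ \leq\ D^a-\sigma^a+\lambda_iZ^a\ <\ \alpha\,\delta^a .
  \end{equation}
  The sellers outside $Y$ have $\mu_j=\alpha$ and therefore hold fewer than $\delta^a$ copies. By the definition of $\delta^a$, the remaining supply $n^a=\sum_{j\in Y}z_j^a$ is at least $D^a$. Let each $j\in Y$ sell the restriction $\tilde{\bm z}_j$ of $\bm z_j$ to $A'$. Its revenue is $(G\bm y)_j>c_j$.

  \emph{Demand.} For $a\in A'$, we must distribute $n^a$ copies among $B_a$, giving at least $s_i^a$ to each $i$. If $p^a=0$, any such distribution will do. If $p^a>0$, set
  \[
    u_i^a=s_i^a+\bigl\lfloor(Z^a-\sigma^a)\,y_{(i,a)}/p^a\bigr\rfloor\qquad(i\in B_a).
  \]
  Then
  \[
    \sum_{i\in B_a}u_i^a\ >\ \sum_{i\in B_a}(s_i^a-1)+Z^a-\sigma^a\ \geq\ Z^a-1 .
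  \]
  By integrality, $\sum_{i\in B_a}s_i^a\leq n^a\leq Z^a\leq\sum_{i\in B_a}u_i^a$. Choose integers $\tilde s_i^a\in[s_i^a,u_i^a]$ with sum $n^a$, and set $\tilde s_i^a=0$ whenever $s_i^a=0$. Each $i\in B$ then pays
  \[
    \bm p\cdot\tilde{\bm s}_i\ \leq\ \bm p\cdot\bm s_i+\sum_{a:\,s_i^a\geq1}(Z^a-\sigma^a)\,y_{(i,a)}\ =\ (F\bm y)_i\ <\ b_i .
  \]
  Thus we have a priced subtrade.

  \emph{Remaining budget.} Budgets in $B$ are positive, so \eqref{eq:lost} gives $b(I\setminus B)\leq\alpha\,c(J)$. Now suppose that $J=\{j\}$. If $Y=\emptyset$, there is nothing more to prove. Otherwise, the buyers in $B'=\{i\in B:\bm s_i\neq\bm0\}$ together pay more than $c_j$, so $B'\neq\emptyset$ and $b(B')>c_j$. Take $i\in B'$ with the least $\lambda_i$, and an item $a$ that it requests. Since $\delta^a=Z^a$, we have $D^a-\sigma^a\leq(\alpha-1)Z^a$, and \eqref{eq:supply} gives $\mu_j\leq\alpha-1+\lambda_i$. By \eqref{eq:lost},
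  \[
    b(I\setminus B)\ \leq\ (\alpha-1+\lambda_i)\,c_j-\lambda_i\,b(B')\ \leq\ (\alpha-1)\,c_j.\qedhere
  \]
\end{proof}

\subsection{Proportional Prices}

An XOS buyer keeps a part of its value when some suppliers leave. In this case we can remove objecting sellers one at a time, as in~\cite{BSTV,EFM}, while each buyer adjusts the share of its value that it passes on. The integral below is the one used in the analysis of first-price auctions by Syrgkanis \& Tardos~\cite{ST}.

\begin{lemma}\label{lem:prop}
  Let $g_{ij},t_i,c_j\geq0$ satisfy $(1-1/\eu)\sum_{i,j}g_{ij}>t(I)+c(J)$. Then there are non-empty sets $B\subseteq I$ and $Y\subseteq J$, and shares $\theta_i\in(0,1)$ for $i\in B$, such that
  \[
    (1-\theta_i)\sum_{j\in Y}g_{ij}>t_i\quad(i\in B),\qquad\sum_{i\in B}\theta_i\,g_{ij}>c_j\quad(j\in Y).
  \]
\end{lemma}

\begin{proof}
  Choose numbers $t_i'>t_i$ for which the hypothesis still holds. Let $f_i(u)=\max\{0,1-t_i'/u\}$ for $u>0$, and $f_i(0)=0$. Start with $Y=J$, and write $u_i=\sum_{j\in Y}g_{ij}$ for the current set $Y$. While some $j\in Y$ has $\sum_if_i(u_i)g_{ij}\leq c_j$, remove it.

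  Removing $j$ decreases $u_i$ by $g_{ij}$. Since $f_i$ is non-decreasing, $c_j\geq\sum_i\int_{u_i-g_{ij}}^{u_i}f_i(u)\,du$. Let $U_i=\sum_{j\in J}g_{ij}$. If all sellers were removed, then
  \[
    c(J)\ \geq\ \sum_i\int_0^{U_i}f_i(u)\,du\ \geq\sum_{i:\,U_i>0}\int_{U_i/\eu}^{U_i}\Bigl(1-\frac{t_i'}{u}\Bigr)du\ \geq\ \Bigl(1-\frac1\eu\Bigr)\sum_iU_i-t'(I),
  \]
  contrary to the choice of $\bm t'$. So the process ends with $Y\neq\emptyset$. Set $\theta_i=f_i(u_i)$ and $B=\{i:\theta_i>0\}$. The sellers' inequalities hold by the stopping rule, and they force $B\neq\emptyset$. For $i\in B$, we have $(1-\theta_i)u_i=t_i'>t_i$.
\end{proof}

\section{Efficiency of Stable Solutions}\label{sec:stable}

We now prove the upper bounds. Appendix~\ref{app:summary} lists the results, and Appendix~\ref{app:examples} contains the examples for the lower bounds. Except in Section~\ref{sec:unconditional}, $\bm\pi$ is the payoff vector of a stable assignment in $\E_h^r$. We compare it with an arbitrary trade $x$ with bundles $\bm s_i$ and $\bm z_j$, and abbreviate $V=V(x)$ and $K=K(x)$.

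\subsection{From Subtrades to Deviations}

Any requests $\bm s_i$ and offers $\bm z_j\leq\bm\Omega_j$ with $\bm D\leq\bm Z$ define an instance through
\begin{equation}\label{eq:instance}
  b_i=v_i(\bm s_i)-\pi_i,\qquad c_j=v_j(\bm z_j)+\pi_j\ \geq0 .
\end{equation}
Depending on the setting, we may modify it in three ways.
\begin{itemize}
  \item \emph{Personalizing the items}, if $h\geq3$. Suppose that $\bm z_j=\sum_i\bm z_{ij}$ and $\bm s_i\leq\sum_j\bm z_{ij}$. Replace each item $a$ by items $(i,a)$, $i\in I$. Seller $j$ offers $z_{ij}^a$ copies of $(i,a)$. Buyer $i$ requests $s_i^a$ copies of it, and no other buyer requests it.
  \item \emph{Merging the sellers}, if $r\in\{\rsell,\rsep,\rfull\}$. Replace them by one seller with offer $\bm Z$ and target $c(J)$.
  \item \emph{Merging the buyers}, if $r\in\{\rbuy,\rsep,\rfull\}$. Replace them by one buyer with request $\bm D$ and budget $b(I)$.
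\end{itemize}

\begin{lemma}\label{lem:block}
  The instance \eqref{eq:instance} has no priced subtrade. This remains true after any of the permitted modifications, applied in the order listed.
\end{lemma}

\begin{proof}
  Consider a priced subtrade of the unmodified instance. By monotonicity, each $i\in B$ obtains $v_i(\tilde{\bm s}_i)-\bm p\cdot\tilde{\bm s}_i>\pi_i$, and each $j\in Y$ obtains $\bm p\cdot\tilde{\bm z}_j-v_j(\tilde{\bm z}_j)>\pi_j$. By Remark~\ref{rem:routing}, $B\cup Y$ blocks $\bm\pi$, which is a contradiction.

  If the items are personalized, the support condition ensures that only buyer $i$ receives copies of $(i,a)$. We obtain a directly routed trade with one price vector per buyer, which is admissible for $h\geq3$.

  If a merged seller takes part, split its bundle into parts $\tilde{\bm z}_j\leq\bm z_j$ and include all of $J$ in the coalition. The sellers' total payoff exceeds $\pi(J)$, so side payments can give each of them more than $\pi_j$. Likewise, split the bundle of a merged buyer into parts $\tilde{\bm s}_i\geq\bm s_i$, include all of $I$, and share the excess over $\pi(I)$. In each case we obtain a blocking coalition.
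\end{proof}

Consequently, if the bundles of the instance, possibly modified, meet the conditions of Lemma~\ref{lem:kappa} with $\kappa=\alpha$ or of Lemma~\ref{lem:spare} with a given $\alpha$, then $b(I)\leq\alpha\,c(J)$. That is,
\begin{equation}\label{eq:main}
  \sum_{i\in I}v_i(\bm s_i)\ \leq\ \pi(I)+\alpha\Bigl(\pi(J)+\sum_{j\in J}v_j(\bm z_j)\Bigr)\ \leq\ \alpha\Bigl(\pi(N)+\sum_{j\in J}v_j(\bm z_j)\Bigr).
\end{equation}

\subsection{Arbitrary Valuations}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
  Take the bundles of $x$ as requests and offers. Lemma~\ref{lem:kappa} gives \eqref{eq:main} with $\alpha=\kappa$ in every setting, so stable assignments are $\kappa$-efficient.

  If $r=\rsell$, merge the sellers. Then $D^a=\delta^a=Z^a\leq\kappa$ and $\sigma^a\geq1$ for every traded item, and hence
  \begin{equation}\label{eq:two}
    \frac{Z^a+D^a-\sigma^a}{\delta^a}\ \leq\ 2-\frac1{Z^a}\ \leq\ 2-\frac1\kappa .
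  \end{equation}
  Lemma~\ref{lem:spare} gives \eqref{eq:main} with $\alpha=2-1/\kappa$. The lower bounds are Examples~\ref{ex:kappa} and~\ref{ex:monopoly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(b) and (c)]
  If no item is owned by two sellers, then $\delta^a=Z^a$ without merging, and \eqref{eq:two} applies again. For (c), use the given bundles as requests and offers. Whenever $D^a>0$,
  \[
    \frac{Z^a+D^a-\sigma^a}{\delta^a}\ \leq\ \frac{Z^a+D^a}{Z^a-D^a}\ \leq\ 1+\frac2\varepsilon ,
  \]
  so \eqref{eq:main} holds with $\alpha=1+2/\varepsilon$.
\end{proof}

\begin{remark}
  The case $\alpha=1$ recovers the efficiency of stable assignments in the 17 settings of~\cite[Theorem~1.3]{GV}. For $r\in\{\rsep,\rfull\}$, merge both sides. For $h=3$ and $r=\rsell$, personalize the items and merge the sellers. Either way, $\sigma^a=D^a=Z^a=\delta^a$. For $h\in\{4,5\}$, each package of a direct routing has its own price. It can thus be treated as an item with one copy, and Lemma~\ref{lem:kappa} applies with $\kappa=1$.
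\end{remark}

\subsection{Subadditive Buyers}\label{sec:subadditive}

For subadditive buyers, we can create spare supply by giving up half of the value. Divide the $Z^a$ purchased copies of each item into groups of sizes $\lceil Z^a/2\rceil$ and $\lfloor Z^a/2\rfloor$. This splits each bundle as $\bm s_i=\bm s_i'+\bm s_i''$. By subadditivity, one of the two families has total value at least $V/2$. Take this family as the requests, and keep the full offers $\bm z_j$. In this \emph{halved instance}, every requested item satisfies
\[
  D^a\leq\lceil Z^a/2\rceil\qquad\text{and}\qquad\delta^a\geq\lfloor Z^a/2\rfloor+1 .
\]

\begin{lemma}\label{lem:subadd}
  If the buyers are subadditive, every stable assignment is $6$-efficient. If, in addition, $r=\rbuy$ or $h=3$, it is $4$-efficient.
\end{lemma}

\begin{proof}
  In the halved instance, $Z^a+D^a-\sigma^a\leq Z^a+\lceil Z^a/2\rceil-1\leq3\delta^a$. So \eqref{eq:main} gives $V/2\leq3(\pi(N)+K)$.

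  If $r=\rbuy$, merge the buyers of the halved instance. If $h=3$, use instead the requests $\lceil\bm s_i/2\rceil$, rounded in each coordinate, and personalize the items along a direct routing of $x$. These requests also have total value at least $V/2$, and the two displayed bounds hold for each personalized item. In both cases, each requested item has a single buyer, so $\sigma^a=D^a$ and $Z^a+D^a-\sigma^a=Z^a\leq2\delta^a$. Hence $V/2\leq2(\pi(N)+K)$.
\end{proof}

\subsection{XOS Buyers}

Let $\bm w_i$ be a supporting vector of $v_i$ at $\bm s_i$, and let $c_j=v_j(\bm z_j)+\pi_j$ as before. Define the average weights $\bar w^a=\sum_iw_i^as_i^a/Z^a$, with $\bar w^a=0$ if $Z^a=0$. Then $\bar{\bm w}\cdot\bm Z=V$.

\begin{lemma}\label{lem:xos-e}
  If the buyers are XOS, and $r=\rbuy$ or $h=3$, then every stable assignment is $\eu/(\eu-1)$-efficient.
\end{lemma}

\begin{proof}
  Suppose that $(1-1/\eu)V>\pi(N)+K=\pi(I)+c(J)$.

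  Let $h=3$. Fix a direct routing of $x$, and apply Lemma~\ref{lem:prop} with $g_{ij}=\bm w_i\cdot\bm z_{ij}$ and $t_i=\pi_i$. Let each $i\in B$ purchase $\bm z_{ij}$ from each $j\in Y$ at the prices $\theta_i\bm w_i$. Its value is at least $\sum_{j\in Y}g_{ij}$, so its payoff is at least $(1-\theta_i)\sum_{j\in Y}g_{ij}>\pi_i$. Each $j\in Y$ receives more than $c_j$ for a part of $\bm z_j$. Hence $B\cup Y$ blocks $\bm\pi$.

  Let $r=\rbuy$. Apply Lemma~\ref{lem:prop} to a single buyer with threshold $\pi(I)$ and weights $\bar{\bm w}\cdot\bm z_j$, obtaining $Y$ and $\theta$. The sellers in $Y$ sell $\bm\omega=\sum_{j\in Y}\bm z_j$ at the prices $\theta\bar{\bm w}$, and each receives more than $c_j$. Distribute the copies of each item $a$ to the buyers in decreasing order of $w_i^a$, giving at most $s_i^a$ to buyer $i$. The distributed copies have average weight at least $\bar w^a$, so the buyers' total value is at least $\bar{\bm w}\cdot\bm\omega$. Their total payoff is at least $(1-\theta)\,\bar{\bm w}\cdot\bm\omega>\pi(I)$. With side payments among the buyers, $I\cup Y$ blocks $\bm\pi$.
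\end{proof}

With linear prices and no side payments, we first redistribute the copies so that each one is worth at least half the average weight to its buyer.

\begin{lemma}\label{lem:xos-four}
  If the buyers are XOS, then every stable assignment is $4$-efficient in every setting.
\end{lemma}

\begin{proof}
  Let $\bm\tau=\bar{\bm w}/2$. If $\tau^a>0$, then $\sum_is_i^a\lfloor w_i^a/\tau^a\rfloor\geq2Z^a-Z^a=Z^a$. So we can choose non-negative integers $\hat s_i^a\leq s_i^a\lfloor w_i^a/\tau^a\rfloor$ with sum $Z^a$. If $\tau^a=0$, let $\hat s_i^a=s_i^a$.

  We claim that $v_i(\bm\omega)\geq\bm\tau\cdot\bm\omega$ for all $\bm\omega\leq\hat{\bm s}_i$. If $\tau^a\omega^a>0$, then $w_i^a\geq\tau^a$ and $w_i^as_i^a\geq\tau^a\hat s_i^a\geq\tau^a\omega^a$. Thus $w_i^a\min\{\omega^a,s_i^a\}\geq\tau^a\omega^a$ for every $a$. The claim follows from monotonicity and the supporting inequality for the coordinatewise minimum of $\bm\omega$ and $\bm s_i$.

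  Route the trade with bundles $\hat{\bm s}_i$ and $\bm z_j$ directly, and give the pair $(i,j)$ the weight $\bm\tau\cdot\bm z_{ij}/2$. The weights sum to $V/4$. Repeatedly remove an agent whose pairs with the remaining agents have total weight at most $\pi_i$ for a buyer $i$, or at most $c_j$ for a seller $j$. If some agents remain, let them trade their packages with each other at the prices $\bm\tau/2$. Each seller's revenue equals its remaining weight, and by the claim each buyer's payoff is at least its remaining weight. These agents would block $\bm\pi$. So all agents are removed, and charging each pair to its first removed member gives $V/4\leq\pi(I)+c(J)=\pi(N)+K$.
\end{proof}

Lemmas~\ref{lem:subadd} and~\ref{lem:xos-four} establish Theorem~\ref{thm:constant}(a). Lemmas~\ref{lem:subadd} and~\ref{lem:xos-e}, together with Examples~\ref{ex:additive} and~\ref{ex:subadditive}, establish Theorem~\ref{thm:xos}.

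\subsection{Guarantees Without Stability}\label{sec:unconditional}

Finally, we use the estimates from Section~\ref{sec:pricing} on the budget that survives the elimination.

\begin{proof}[Proof of Theorem~\ref{thm:pricing}]
  In each part, the empty trade suffices unless the stated bound is positive, so assume that it is. Use the instance \eqref{eq:instance} with $\bm\pi=\bm0$. As in the proof of Lemma~\ref{lem:block}, a priced subtrade gives all its participants a positive payoff. Letting all other agents trade nothing, we obtain a feasible first-order assignment with social welfare at least $b(B)-c(Y)$.

  Part (a) now follows from Lemma~\ref{lem:kappa}. For (b), merge the sellers and use \eqref{eq:two} and the last claim of Lemma~\ref{lem:spare}. For (c), apply Lemma~\ref{lem:spare} with $\alpha=3$ to the halved instance, which gives $b(B)-c(Y)\geq V/2-3K-K$.

  For $\alpha\geq1$, we have $\max\{0,V-\alpha K\}\geq V/\alpha-K$. Similarly, $\max\{0,V/2-4K\}\geq V/8-K$. Choosing $x$ to maximize the respective bound proves the efficiency claims. Optimality follows from Examples~\ref{ex:kappa} and~\ref{ex:monopoly}, where all feasible assignments have zero social welfare while $V/K$ approaches $\kappa$ and $2-1/\kappa$, respectively.
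\end{proof}

\section{Concluding Remarks}

Stability gives a welfare guarantee in all 25 settings, and for arbitrary valuations the guarantee depends only on the number of copies of an item. Sellers' side payments remove even this dependence, up to a factor of two. Buyers' side payments do not improve the worst case for arbitrary valuations, but under linear prices they give the better guarantee for XOS buyers.

Some constants remain undetermined. For arbitrary valuations, the only open case is the second-order setting with sellers' side payments, where our bounds meet only at $\kappa=2$. For subadditive buyers, none of our examples loses more than a factor of two, and we do not know whether this is the true bound in every setting. Our constant bounds based on Lemmas~\ref{lem:spare} and~\ref{lem:xos-four} also use the buyers' freedom to purchase copies they do not need. It would be interesting to know how they change if the market forbids such purchases.

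\appendix

\section{Summary of Efficiency Results}\label{app:summary}

The table gives the price of anarchy, or an interval that contains it. The column for arbitrary valuations refers to a fixed $\kappa\geq2$. The last two columns give the supremum over all $\kappa$.

\begin{center}\small
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{|c|c|c|c|c|}
    \hline
    Order & Side payments & Arbitrary & Subadditive buyers & XOS buyers\\ \hline
    1 & No & $\kappa$ & $[2,6]$ & $[2,4]$\\
    2 & No & $\kappa$ & $[2,6]$ & $[\eu/(\eu-1),4]$\\
    3 & No & $\kappa$ & $[2,4]$ & $\eu/(\eu-1)$\\
    1, 2, 3 & Buyers & $\kappa$ & $[2,4]$ & $\eu/(\eu-1)$\\
    1 & Sellers & $2-1/\kappa$ & $2$ & $2$\\
    2 & Sellers & $[3/2,\,2-1/\kappa]$ & $[3/2,2]$ & $[3/2,2]$\\ \hline
    \multicolumn{2}{|c|}{The other 17 settings~\cite{GV}} & $1$ & $1$ & $1$\\ \hline
  \end{tabular}
\end{center}

\section{Examples}\label{app:examples}

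All examples have $\kappa$ copies of a single item. We use two observations.

First, suppose that every feasible assignment has zero social welfare. Then the empty trade is stable, because a blocking assignment would extend to a feasible assignment with positive welfare.

Second, Examples~\ref{ex:kappa}, \ref{ex:additive}, and~\ref{ex:subadditive} have one buyer and $\kappa$ sellers with one copy each. For $h\in\{1,2,3\}$ and $r\in\{\rno,\rbuy\}$, all copies are then traded at a common price, and no side payments are possible. These examples therefore apply to all six of these settings.

\subsection{Markets Without Profitable Feasible Trades}

\begin{example}\label{ex:kappa}
  Let $1\leq d\leq\kappa$ and $0<\eta<1$. There are $d-1$ sellers with cost $0$ and $\kappa-d+1$ sellers with cost $1$. The buyer has value $d-\eta$ for $d$ or more copies, and value $0$ otherwise.

  If a seller with cost $1$ sells in a feasible assignment, the price is at least $1$. The buyer then pays more than its value, which is a contradiction. So at most $d-1$ copies are traded, every feasible assignment has zero social welfare, and the empty trade is stable.

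  For $d=\kappa$, the empty trade has gross welfare $1$, while trading all copies gives $\kappa-\eta$. Letting $\eta\to0$ yields $\PoA_h^r(\kappa)\geq\kappa$.

  For $\kappa=\lceil(1+\varepsilon)d\rceil$, let the buyer request $d$ copies and let all sellers offer theirs. Any factor that replaces $1+2/\varepsilon$ in Theorem~\ref{thm:constant}(c) must be at least $(d-\eta)/(\kappa-d+1)$, which tends to $1/\varepsilon$ as $d\to\infty$.
\end{example}

\begin{example}\label{ex:monopoly}
  A single seller owns all $\kappa$ copies and has cost $\kappa+\eta$ for every non-empty bundle, where $\eta>0$. There are $\kappa$ unit-demand buyers. The first has value $\kappa$, and the others have value $1$. Let $r\in\{\rno,\rsell\}$.

  In the first-order setting, covering the cost requires a price above $1$. Only the first buyer can purchase at such a price, and it can pay at most $\kappa$. So only the empty trade is feasible, and it is stable. Its gross welfare is $\kappa+\eta$, while giving one copy to each buyer yields $2\kappa-1$. Letting $\eta\to0$ gives the lower bound $2-1/\kappa$.

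  For $\kappa=2$, the same holds in the second-order setting. If both buyers receive a copy, they pay the same price, which is at most $1$. If only one buyer trades, it pays at most $2$. Neither case covers the cost. Since the price of anarchy is non-decreasing in $\kappa$, we obtain $\PoA_2^{\rsell}(\kappa)\geq3/2$ for all $\kappa\geq2$.
\end{example}

\subsection{Markets with a Single Subadditive Buyer}

\begin{example}\label{ex:additive}
  The buyer is additive, with value $1$ per copy. Let $m=\lceil\kappa/\eu\rceil$, and let the $k^{\mathrm{th}}$ seller have cost $\gamma_k=\max\{0,1-m/k\}$. Consider the assignment in which the first $m$ sellers sell at price $0$. The buyer's payoff is $m$, and all other payoffs are $0$.

  A blocking coalition must contain the buyer and some number $k\geq1$ of sellers, each of whom sells above cost. The price then exceeds $\gamma_k$, which leaves the buyer less than $k(1-\gamma_k)\leq m$. So the assignment is stable. Its gross welfare is
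  \[
    m+\sum_{k=m+1}^{\kappa}\Bigl(1-\frac mk\Bigr)\ =\ \kappa-m\sum_{k=m+1}^{\kappa}\frac1k\ =\ \Bigl(1-\frac1\eu+o(1)\Bigr)\kappa ,
  \]
  while trading all copies yields $\kappa$. The ratio tends to $\eu/(\eu-1)$.
\end{example}

\begin{example}\label{ex:subadditive}
  Let $\kappa\geq2$. The buyer has value $2$ for all $\kappa$ copies and value $1$ for every other non-empty bundle, which is subadditive. One seller has cost $1/\kappa$, and the others have cost $0$. Let the buyer receive one copy from a seller with cost $0$, at price $0$.

  To obtain a payoff above $1$, the buyer needs all $\kappa$ copies at a price below $1/\kappa$. The seller with positive cost would lose at this price, so the assignment is stable. Its gross welfare is $1+1/\kappa$, while trading all copies yields $2$. The ratio tends to $2$.
\end{example}

\end{document}
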